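# The Critical Number of Firms under Learning with Aspiration Levels: Cournot Markets on Fine Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firms in $k\ge2$ identical Cournot markets keep their output if they earn at least the population's average profit, and experiment otherwise. This rule is known to yield collusion when the tremble probability $\varepsilon$ vanishes on a fixed grid. I determine how small $\varepsilon$ must be on a grid of step $\delta\to0$ that contains the collusive and Walrasian outputs. With constant marginal costs, strictly concave revenue and $\varepsilon=\delta^\kappa$, $\kappa>k$, the long-run outcome is collusive if the number of firms per market is below $1+(1-1/k)\kappa$, and Walrasian if it is above. With increasing marginal costs the same threshold holds to leading order, given two markets, a bound on capacity, and a number of firms that is proportional to $\kappa$ and large relative to $1/\delta$.

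JEL classification numbers: C72, C73, L13.

## 1 Introduction

Whether an oligopoly colludes is commonly thought to depend on how many firms it contains, and experiments support this view (Huck et al., 2004). Two prominent learning results have no such feature. Imitation of successful rivals leads to the Walrasian outcome for any number of firms (Vega-Redondo, 1997). Comparison with the average profit of several markets leads to collusion, as Dixon (2000) showed for a continuum of duopolies and Oechssler (2001) for finitely many markets of any size. Oechssler attributes the difference to the choice of comparison group.

In this paper I show that his rule produces both outcomes with the comparison group unchanged, and I locate the boundary between them. Let there be $k$ markets of $n$ firms with constant marginal costs. Outputs lie on a fine grid of step $\delta$ that contains the collusive and Walrasian outputs. If $n\le k$, play is collusive as soon as trembles are rare enough for it to settle. If $n>k$, it settles on perfect competition throughout the range
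$$\delta^{k(n-1)/(k-1)}\ll\varepsilon\ll\delta^k,$$
and collusion appears only below this range.

The intuition is as follows. Zero profit requires one exact hit per market, but in all markets at once, and a single tremble ends it. Its weight relative to unsettled play is $\delta^k/\varepsilon$. Collusion requires $n$ exact hits per market, but a collusive market waits for the others. Its weight is $(\delta^n/\varepsilon)^k$. The difficulty is that firms revise separately and that almost collusive markets can stand still for a long time.

With increasing marginal costs the Walrasian state requires as many exact hits as collusion. It nevertheless prevails over a similar range, which I prove for two large markets with limited capacity. The mechanism is different. While the two markets look alike, Walrasian firms never earn less than the average, so they accumulate. The inequality behind this is of the kind introduced by Schaffer (1989) and Vega-Redondo (1997).

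It is known from other models that long-run predictions can depend on the order of the noise and population limits (Binmore et al., 1995; Sandholm, 2010) and on discretization (Newton, 2015). Here the limits are taken jointly and the critical rates are computed.

## 2 Aspiration learning

There are $k\ge2$ markets with $n\ge2$ firms each. Outputs lie in $\{0,\delta,2\delta,\dots,1\}$. In a market with profile $a$ and mean output $Q$, firm $i$ earns $a_iP(Q)-C(a_i)$. The functions $P$ and $C$ are twice continuously differentiable on $[0,1]$. I assume that $P'<0$, that $qP(q)$ is concave, that $C$ is convex, and that $F(q)=qP(q)-C(q)$ has $F''<0$.

The collusive output $q^c$ maximizes $F$. The Walrasian output $q^w$ solves $P(q)=C'(q)$. Both are assumed to lie in $(0,1)$, so that $q^c<q^w$. I consider only grids that contain both, which requires them to be rational. A market is *collusive* if it plays $a^c=(q^c,\dots,q^c)$, and *Walrasian* if $Q=q^w$.

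A firm is *dissatisfied* if it earns strictly less than the average of all $nk$ firms. In each period the dissatisfied firms revise, and every other firm revises independently with probability $\varepsilon$ (a tremble). Revising firms draw independently from a distribution $\nu$ with $c\delta\le\nu(q)\le K\delta$ at every grid point. Throughout, $c$ and $K$ are positive constants that may change from line to line. They do not depend on $\varepsilon$, $\delta$ or the state, and in Section 4 they do not depend on $n$.

The process has a unique stationary distribution $\mu$. A *rest state* is one in which all firms earn the same. Let $s^c$ and $s^w$ be the states in which all firms choose $q^c$ and $q^w$, respectively. Let $W$ be the set of states in which all markets are Walrasian. I write $u\ll v$ for $u/v\to0$.

**Proposition 1** *Let $C(q)=c_0q$, fix $n$ and $k$, and let $\varepsilon,\delta\to0$.*

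*(i) If $\varepsilon\gg\delta^{\min\{n,k\}}$, the probability of the rest states under $\mu$ tends to zero.*

*(ii) If $n>k$ and $\delta^{k(n-1)/(k-1)}\ll\varepsilon\ll\delta^k$, then $\mu(W)\to1$.*

*(iii) If $\varepsilon\ll\delta^{\max\{n,\;k(n-1)/(k-1)\}}$, then $\mu(s^c)\to1$.*

For $\varepsilon=\delta^\kappa$ with $\kappa>k$, this gives the critical number of firms $1+(1-1/k)\kappa$.

**Proposition 2** *Let $k=2$, $C''>0$ and $P(1)>C'(q^c)$. Let $\delta\to0$, with $n\ge\delta^{-5}$ and $\log\varepsilon/(n\log\delta)\to\lambda\in(0,\infty)$. If $\lambda<2$, the mean squared distance of the outputs from $q^w$ tends to zero in $\mu$-probability. If $\lambda>2$, then $\mu(s^c)\to1$.*

The condition $P(1)>C'(q^c)$ limits capacity. With linear demand and quadratic costs it says that capacity is less than twice the collusive output. I have not proved an analogue of Proposition 2 for $k\ge3$.

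The two proofs share some preparation. Let $g(a)$ and $h(a)$ be the amounts by which a market's mean profit and lowest profit fall short of $F(q^c)$. Then $0\le g\le h$, and $h=0$ only at $a^c$. A market contains a dissatisfied firm if and only if its $h$ exceeds $\bar g$, the average of $g$ over markets. In particular, collusive markets change only through trembles.

I delete all periods in which nobody revises. The resulting chain differs from the original only at rest states, where it is conditioned on at least one tremble. Let $\hat\mu$ be its stationary distribution. One obtains $\mu$ by multiplying the weight of each rest state by
$$\frac1{1-(1-\varepsilon)^{nk}}\in\Big[\frac1{nk\varepsilon},\frac1\varepsilon\Big]$$
and normalizing. From now on, periods are those of this chain. A market *moves* if at least one of its firms revises, and *restarts* if all do.

Let $X_j$ be the set of states with exactly $j$ collusive markets. All rest states except $s^c$ lie in $X_0$. Put $x_j=\hat\mu(X_j)$ for $j<k$, $x_k=\hat\mu(s^c)/\varepsilon$, and $\rho=\delta^n/\varepsilon$.

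**Lemma 1** *Suppose that $\delta$ is small and that, for some $\Gamma\ge1$,*

*(a) from any state, with probability at least $1/2$, none of the currently non-collusive markets becomes collusive within $\delta^{-n}/\Gamma$ periods;*

*(b) from any state in $X_j$, $j<k$, with probability at least $\delta^n/\Gamma$, more than $j$ markets are collusive at some time within $\Gamma$ periods.*

*Then, with $\Gamma'$ a power of $2n\Gamma$ whose exponent depends only on $k$,*
$$x_1+\dots+x_k\le\Gamma'(\rho+\rho^k)x_0,\qquad x_k\ge\rho^{k-j}x_j/\Gamma'\quad(j<k).$$

**Proof.** Let $f_j$ be the stationary probability of a step out of $X_0\cup\dots\cup X_j$. By (a), sojourns in this set have mean length at least $\delta^{-n}/(2\Gamma)$. Together with (b), this gives
$$\delta^nx_j/\Gamma^2\le f_j\le2\Gamma\delta^n(x_0+\dots+x_j).$$
A step into the set has the same probability $f_j$. From $X_i$ it needs trembles in $i-j$ markets. From $X_{j+1}$ one tremble away from $q^c$ suffices, unless another market becomes collusive in the same period, which has probability $O(\delta)$. Hence
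$$\varepsilon x_{j+1}/4\le f_j\le(2n)^k\sum_{i>j}\varepsilon^{i-j}x_i.$$
The first claim follows by forward induction on $j$. The second follows by backward induction, since $\varepsilon^{i-j}\delta^{-n}\le\rho^{-(i-j)}$. ∎

I will use two elementary counting facts.

**(C1)** Let $\sigma$ be the exit time from $X_0$. For $B\subseteq X_0$, the ratio $\hat\mu(B)/x_0$ is the mean number of visits to $B$ per sojourn divided by the mean length of a sojourn. Suppose (a) holds and the expected number of visits is at most $\alpha+\beta E\sigma$ from every state in $X_0$. Then $\hat\mu(B)\le(2\Gamma\delta^n\alpha+\beta)x_0$.

**(C2)** Let $\sigma$ be a stopping time. Suppose that in every period $t<\sigma$ of a certain kind, $\sigma\le t+L$ has conditional probability at least $p$. Then the expected number of such periods is at most $L/p$.

## 3 Constant marginal costs

In this section $n$ and $k$ are fixed, and $\varepsilon$ and $\delta$ are small. Now $g(a)$ is of exact order $(Q-q^c)^2$. Near $a^c$ the price exceeds $c_0$, so $h-g$ is of the order of the spread of outputs. By compactness, $h(a)\ge c|a-a^c|^2$ everywhere. Conditioning on all draws but one shows that
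$$\Pr(\text{a move leads to }g<\eta)\le K(\sqrt\eta+\delta).\tag{1}$$

I will show first that markets restart often, so that they cannot collect exact hits one at a time. Then I will show that, for $n>k$, almost collusive markets do not obstruct the way to $W$.

**Lemma 2** *For every $\eta>0$ there are $r,p>0$ such that a market with $g\ge\eta$ restarts within $r$ periods with probability at least $p$, whatever the other markets play.*

**Proof.** Fix the market $\ell$. Call $s\in[0,1]^{nk}$ *good* if such a bound holds, for all small $\delta$, on the grid states in some neighborhood of $s$. By compactness it suffices to show that every $s$ with $a^\ell\ne a^c$ is good. Each of the following makes $s$ good.

- (A) All firms in $\ell$ are dissatisfied.
- (B) A good state $s'$ differs from $s$ only in the outputs of dissatisfied firms.
- (C) For every firm, a good state $s'$ differs from $s$ only in that firm's output.

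Indeed, dissatisfaction persists near $s$, and somebody always revises. Given the revisers, all of them draw outputs close to those in $s'$ with probability bounded away from zero.

Choose $b$ slightly above $q^c$, so that the first firm earns more than $F(q^c)$ in $a^\circ=(b,q^c,\dots,q^c)$. Give weight $0$ to $a^c$ and weight $3/2$ to the permutations of $a^\circ$. The weight of any other profile is its number of distinct outputs. The weight of a state is the sum over markets.

Suppose $s$ is not at rest and (A) fails. Pick a market with a dissatisfied firm. If all its firms are dissatisfied, move it to $a^c$. Otherwise let its dissatisfied firms copy one satisfied rival, except that one of them chooses $b$ if the result would be $a^c$. This step lowers the weight, keeps $a^\ell\neq a^c$, and preserves collusive markets. A state with a collusive market and $a^\ell\ne a^c$ is never at rest. So all such states are good, by (B) and induction on the weight.

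Now apply the induction to all states with $a^\ell\ne a^c$, treating the rest states of each weight last. Consider any firm at such a rest state. Suppose it can raise its market's joint profit. It can then do so without producing $a^c$. As in Oechssler's (2001) proof, all firms in the other markets become dissatisfied. The new state is good, either by (A) or by moving another market to $a^c$.

A market with equal profits is symmetric or Walrasian. Hence a firm that cannot raise joint profit produces zero in a Walrasian market. Let it copy a positive output. The weight does not rise, and the new state is not at rest, so it is good. Thus (C) applies. ∎

Call the time from one restart of a market to the next an *epoch*. By (1) and Lemma 2, every move is followed within $K$ periods by a restart with probability at least $c$. From any state, therefore, the expected number of moves left in the current epoch is at most $K$.

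**Lemma 3** *(i) Fix a profile $a$. A market not playing $a$ reaches it before its next restart with probability at most $K\delta$. The expected number of moves onto $a$ in a new epoch is at most $K\delta^n$.*

*(ii) Conditions (a) and (b) of Lemma 1 hold with a constant $\Gamma$.*

*(iii) $\hat\mu(W)\le K\delta^{\min\{n,k\}}x_0$. The other rest states in $X_0$ have total weight at most $K\delta^nx_0$.*

**Proof.** Consider an integer score with maximum $S$, and a stretch of time with the following properties. From any state, the expected number of remaining moves that can change the score is at most $K$. Each such move raises the score by $j$ or more with probability at most $K\delta^j$. Let $u_d$ be the largest probability of reaching $S$ within the stretch from a score of at most $S-d$. Conditioning on the first time the score exceeds $S-d$ gives
$$u_d\le K\sum_{j=1}^d\delta^ju_{d-j},\qquad\text{hence}\qquad u_d\le K\delta^d.\tag{2}$$

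(i) Let the score be the number of firms that agree with $a$, and the stretch an epoch. A restart yields a score of at least $j$ with probability at most $K\delta^j$. Both claims follow from (2) and the bound on the remaining moves.

(ii) By (i), one of the non-collusive markets becomes collusive within $t$ periods with probability at most $K\delta+Kt\delta^n$. This gives (a). For (b), some non-collusive market moves in the next period. With probability at least $c$ it restarts within $K$ periods. Since $\varepsilon$ is small, we may require that no collusive market trembles until then, or until the number of collusive markets has risen. The restart yields $a^c$ with probability at least $c\delta^n$.

(iii) Let the score be the number of Walrasian markets, and end a stretch whenever it is zero. By Lemma 2, the time until a Walrasian market moves has a geometric tail. A move yields $Q=q^w$ with probability at most $K\delta$. So stretches have bounded mean length. By (2), the expected number of visits to $W$ before the exit time $\sigma$ from $X_0$ is at most $K+K\delta^kE\sigma$. Now use (C1).

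In any other rest state, either some market produces nothing, or all markets are symmetric with the same value of $F$. By (i) and Lemma 2, the expected time before $\sigma$ spent in states of the first kind is at most $K+K\delta^nE\sigma$.

For the second kind, fix two markets. Let the score be the largest number of their $2n$ firms whose outputs have a common value of $F$. End a stretch when either market restarts. As $F$ takes each value at most twice, (2) applies. At a restart the score is at least $n+j$ with probability at most $K\delta^j$. So each new stretch has, in expectation, at most $K\delta^n$ moves leading to score $2n$. Every visit to a rest state of the second kind follows such a move for some pair of markets. Again (C1) gives the claim. ∎

For a set $B$ of profiles, let $\nu(B)$ be the probability that a restart lands in $B$.

**Lemma 4** *For every $\eta>0$ there are $\eta',L,p>0$ with the following property. Suppose $j$ markets have $g\ge\eta$, and $h<\eta'$ on $B$. Then, with probability at least $p\,\nu(B)^j$, all $j$ markets are simultaneously in $B$ within $L$ periods.*

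**Proof.** I place the markets in $B$ one after another. Put $\eta_1=\eta$, and suppose that at stage $i$ those not yet placed have $g\ge\eta_i$. By Lemma 2, a given one of them restarts within $r_i$ periods with probability at least $p_i$. By (1), choose $\eta_{i+1}\le\eta_i$ so small that, with probability at least $1-p_i/4$, no other move in this time leads to $g<\eta_{i+1}$.

Take $\eta'=\eta_{k+1}/k$. As long as a market with $g\ge\eta_{k+1}$ remains, the placed markets are satisfied and the state is not at rest. They tremble during the stage with probability at most $p_i/4$. The draws at the restart are independent of these events. Hence the stage succeeds with probability at least $p_i\nu(B)/2$. ∎

**Lemma 5** *If $n>k$, then $\hat\mu(W)\ge c\delta^kx_0$.*

**Proof.** I first prove the following claim by induction on $j=0,\dots,k-1$. If $S$ is a set of $k-j$ markets whose largest $h$ is $z>0$, then the time $\sigma$ until a market in $S$ moves satisfies
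$$E\sigma\le Kz^{-j/2}.\tag{3}$$
For $j=0$ we have $\sigma=1$.

Let $j\ge1$, and note that $z\ge c\delta^2$. Apply the induction hypothesis to $S$ and one further market. Before $\sigma$, that market keeps a profile $a$ for at most $K\max\{h(a),z\}^{-(j-1)/2}$ periods in expectation. Count its current epoch separately, and use Lemma 3(i) for the later ones. The expected time before $\sigma$ that it spends at $g<\eta$ is then at most
$$Kz^{-(j-1)/2}+K\,E\sigma\sum_{a:\,g(a)<\eta}\delta^n\max\{|a-a^c|,\delta\}^{-(j-1)}.$$
Since $j-1<n$, the sum tends to zero with $\eta$ and $\delta$. Let $G$ count the periods before $\sigma$ in which all markets outside $S$ have $g\ge\eta$. For a suitable fixed $\eta$,
$$EG\ge E\sigma/2-Kz^{-(j-1)/2}.\tag{4}$$

Now use Lemma 4 with $B=\{h<\eta',\ g<z\}$. We have $\nu(B)\ge c\sqrt z$, because $n-1$ outputs may be anywhere near $q^c$ and the last need only bring $Q$ within $c\sqrt z$ of $q^c$. Once all markets outside $S$ are in $B$, either $S$ has moved, or $\bar g<z$ and it moves next. By (C2), $EG\le Kz^{-j/2}$. With (4) this proves (3).

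The derivation of (4) also applies to $j=k$, with $S$ empty, $\sigma$ the exit time from $X_0$, and $z=c\delta^2$. Here $E\sigma\ge c\delta^{-n}$, so $EG\ge E\sigma/4$. The states in which all markets have $g\ge\eta$ therefore have weight at least $x_0/4$.

It remains to reach $W$ from such a state within $K$ periods with probability at least $c\delta^k$. Take $b\in(q^c,q^w)$ so close to $q^c$ that $h(b,q^c,\dots,q^c)<\eta'$. By Lemma 4, with probability at least $c$ all markets come very close to this profile. Firms $2,\dots,n$ are then dissatisfied everywhere. With probability at least $c$, all markets next come very close to $(b,q^w,\dots,q^w)$. The price is still above cost, so now firm 1 is dissatisfied everywhere. With probability at least $c\delta^k$, the other firms stay close to $q^w$ and each firm 1 draws the output that makes $Q=q^w$. ∎

**Proof of Proposition 1.** Multiply the weights of rest states by a factor of order $1/\varepsilon$, and measure all weights in units of $x_0$. Lemmas 1, 3 and 5 give:

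| States | Weight |
|---|---|
| $X_0$, not at rest | at most $1$ |
| $W$ | at most $K\delta^{\min\{n,k\}}/\varepsilon$; at least $c\delta^k/\varepsilon$ if $n>k$ |
| other rest states in $X_0$ | at most $K\rho$ |
| $X_1\cup\dots\cup X_k$ | at most $K(\rho+\rho^k)$ |
| $s^c$ | at least $c\rho^k$ |

The total weight is at least $1$. In case (i), the weight of the rest states tends to zero. In case (ii), $\delta^k/\varepsilon$ dominates $1$, $\rho$ and $\rho^k$. In case (iii), $\rho\to\infty$ and $\rho^k\gg\delta^{\min\{n,k\}}/\varepsilon$, so $s^c$ dominates $X_0$. By Lemma 1 it also dominates $X_1,\dots,X_{k-1}$. ∎

## 4 Increasing marginal costs

The assumptions of Proposition 2 are now in force. Put $N=\delta^{-n}$, so that $\varepsilon=N^{-\lambda+o(1)}$. Factors such as $K^n$ are $N^{o(1)}$. So is the number of output distributions of a market, which is at most $(n+1)^{1+1/\delta}$.

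Call an event *cheap* if it occurs within $N^{o(1)}$ periods with probability at least $N^{-o(1)}$, uniformly over the starting states considered. Trembles away from rest states have probability at most $N^{-\lambda+o(1)}$ over such a horizon. They can therefore be excluded from any cheap event.

Now $g(a)$ is of exact order $\frac1n\sum_i(a_i-q^c)^2$. At a market's current price, the profit from $q^w$ exceeds the market's mean profit by
$$(P(q^w)-P(Q))(Q-q^w)+\frac1n\sum_i\big[C(a_i)-C(q^w)-C'(q^w)(a_i-q^w)\big]\ \ge\ \frac cn\sum_i(a_i-q^w)^2.\tag{5}$$
The same holds for arbitrary distributions of outputs.

**Lemma 6** *Suppose that in some period the two markets have equally many non-revising firms at each output. Then reaching $s^w$ is cheap.*

**Proof.** Require in each period that the draws in the two markets have the same empirical distribution, with a share of at least $\nu(q^w)/2$ on $q^w$. In one market the share condition has probability at least $\nu(q^w)/2$. By the Cauchy–Schwarz inequality, the whole requirement has probability at least $c\delta^2(n+1)^{-1-1/\delta}$.

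Without trembles the markets then remain alike. Suppose $w$ firms in each choose $q^w$, where $1\le w<n$. By (5), they earn at least $c\delta^2(n-w)/n$ more than the average. Deviations from the average are bounded and sum to zero, so at least $c\delta^2w(n-w)/n$ firms are dissatisfied. Thus $w$ grows by at least $c\delta^3w(n-w)/n$ per period, and reaches $n$ within $K\delta^{-3}\log n$ periods. The total probability is at least $\exp(-K\delta^{-4}\log^2n)=N^{-o(1)}$. ∎

**Lemma 7** *From any state it is cheap to reach, without anybody drawing $q^c$, a state in which all firms of some market are dissatisfied.*

**Proof.** Let $\tau$ be the time this takes, with $\tau=\infty$ if $q^c$ is drawn first. Let $\varphi(s)=E_s2^{-\tau}$. It suffices to show that $\min_s\varphi(s)\ge N^{-o(1)}$.

Suppose not. Then for some $\gamma>0$ there are *bad sequences* of states, along subsequences of the parameters, with $\varphi\le N^{-\gamma+o(1)}$. Let $Z$ be the set of weak limits of their pairs of output distributions. It is nonempty, and compact by a diagonal argument.

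Take the revisers to be the dissatisfied firms or, at a rest state, one trembler. Prescribe for each a window of length $1/\log(1/\delta)$, with $q^c$ removed. All of them comply with probability $N^{-o(1)}$, so the resulting states again include a bad sequence. In the limit, the mass of the revisers can thus be put anywhere, or left where it is. This gives the first of two properties of a point $\xi\in Z$.

- (R1) Mass earning strictly less than the average can be relocated within its market without leaving $Z$.
- (R2) If all mass earns the same, there is an atom from which any sufficiently small mass can be so relocated.

In (R2) each market has at most two atoms, since profit is strictly concave in own output at a given price. Let $y$ be the number of revisers along a bad sequence tending to $\xi$. If $y\ge cn$ along a subsequence, (R2) follows. Otherwise $y=o(n)$. We can then prescribe exact outputs and still obtain a bad sequence tending to $\xi$. I claim that this can make $cn$ firms dissatisfied, which returns us to the first case.

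The non-revisers were satisfied, and each one's profit relative to the average changes by at most $Ky/n$. So it suffices to make the sum of their shortfalls from the average at least $cy$. Let market 1 contain at least $y/2$ revisers. Those in market 2 choose outputs tending to an atom of that market, so their deviations from the average total $o(y)$.

If market 1 is not concentrated at $q^w$ in $\xi$, let its revisers choose $q^w$. By (5) their total surplus is at least $cy$, which proves the claim.

Otherwise, compare the two options in which they all choose approximately $q^w+t$ or all choose approximately $q^w-t$, for a small fixed $t$. The resulting prices in market 1 differ by at least $cty/n$. For one of the options, the mean profits of the non-revisers in the two markets therefore differ by at least $cty/n$. Their absolute deviations from the average then total at least $cty$. Their signed deviations offset those of the revisers. These total at most $(Kt^2+o(1))y$ in absolute value, since $q^w$ is optimal at the price $P(q^w)$. For small $t$ the claim follows. This proves (R2).

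Now choose $\xi\in Z$ with as many markets concentrated at $q^c$ as possible and, subject to this, with the smallest sum of output variances. No market lies wholly below the average, for it could be moved to $q^c$. No market lies partly below it either. Moving that part to the mean of the remainder would lower the variance, and strictly so, since by concavity that mean earns at least the average. Hence all mass earns the same.

Apply (R2), and call the market concerned market 1. There are three cases.

1. It has two atoms. Moving a little mass to its mean lowers the variance, a contradiction.
2. It has one atom $q\ne q^c$. Then neither market is at $q^c$. Moving a little mass to $q^c$ raises its mean profit, by concavity of revenue. Market 2 falls wholly below the average and can be moved to $q^c$, a contradiction.
3. Both markets are at $q^c$. Move a little mass in market 1 to $q^w$. By (5), the remainder earns less than the mean of market 1, hence less than the average. Move it to $q^w$ as well.

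In the last case every output earns at most $F(q^w)$ in market 1, which is strictly below the average. So $\varphi=1$ eventually along the corresponding bad sequence, again a contradiction. ∎

It follows that, for fixed $\beta\in(0,2]$,
$$\text{a market with }h\ge\delta^\beta\text{ moves within }N^{\beta/2+o(1)}\text{ periods in expectation.}\tag{6}$$
Indeed, it is cheap that either it moves or the other market restarts. With probability $N^{-\beta/2-o(1)}$, that restart puts all outputs within $c\delta^{\beta/2}$ of $q^c$, and then $\bar g<h$.

The next lemma shows that firms rarely gather on outputs that are beaten by a whole interval of others.

**Lemma 8** *Fix $\theta\in(0,1)$ and an interval $J$ of positive length. Give each firm of one market a target set, disjoint from $J$, of $\nu$-probability at most $u$, where $u\to0$. Suppose that whenever at least $\theta n$ firms are on target, every output in $J$ earns at least as much as every target output at the current price. Let $U_0$ firms be on target initially, and let $\sigma$ be a stopping time. Then the expected number of this market's moves up to $\sigma$ that leave at least $U$ firms on target is at most*
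$$K\,2^{n-U}\big(R^{U_0-U}+2^nR^{\theta n-U}E\sigma\big),\qquad R=c/u.$$

**Proof.** Assign to a firm the factor $R$ if it is on target, $(1+\theta/4)^{-1}$ if it is in $J$, and $1$ otherwise. Let $V$ be the product of the factors. If the constant in $R$ is small, a fresh draw has a mean factor of at most $1-c$. I claim that, conditional on a move,
$$EV_{t+1}\le(1-c)V_t+2^nR^{\theta n}.\tag{7}$$

If fewer than $\theta n$ firms are on target, the second term suffices. Otherwise, if a firm in $J$ is dissatisfied, so are all firms on target, and again the second term suffices.

In the remaining cases, each dissatisfied firm multiplies the expectation of $V$ by at most $1-c$. If there is such a firm, trembles add a factor of $1+O(n\varepsilon)$. If there is none, the move is a tremble by one uniformly chosen firm, up to a contribution of $O(n\varepsilon)V_t$. It multiplies the expectation by at most $1/R+(1-\theta)(1+\theta/4)\le1-\theta/2$. This proves (7).

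Summing (7) shows that the values of $V$ after moves up to $\sigma$ have an expected total of at most $K(R^{U_0}+2^nR^{\theta n}E\sigma)$. When at least $U$ firms are on target, $V\ge R^U2^{-(n-U)}$. ∎

Because $P(1)>C'(q^c)$, profit increases in own output with slope at least $c$ on a fixed neighborhood of $q^c$, at every price. So Lemma 8 applies with any $\theta$ to targets close to $q^c$, with $J$ a little further to the right.

Take the target $\{q^c\}$, with $U=n$, $U_0\le n-1$ and $\theta$ arbitrarily small. This gives condition (a) of Lemma 1 with $\Gamma=N^{o(1)}$. Condition (b) follows from Lemma 7 and a restart onto $a^c$.

**Lemma 9** $\hat\mu(s^w)\ge N^{-o(1)}x_0$.

**Proof.** For small $t\ge\sqrt\delta$, let $\omega_t$ be the most likely output distribution of a restart among those supported within $t$ of $q^c$. It has probability at least $t^nN^{-o(1)}$, and $h\le Kt$. Its profits are unequal, since a symmetric profile has probability only $N^{-1+o(1)}$. If both markets play $\omega_t$, Lemma 6 applies.

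*Step 1. From any state in $X_0$, $s^w$ is reached within $N^{o(1)}$ periods with probability at least $N^{-1-o(1)}$.*

By Lemma 7 it is cheap that one market, say 2, restarts while market 1 plays some $a\ne a^c$. Any prescribed profile for market 2 has probability at least $N^{-1-o(1)}$. If profits in $a$ are unequal, prescribe $a$ and use Lemma 6. Otherwise put $z=g(a)=h(a)$. Passing to subsequences, either $z\ge c$ or $z\to0$.

If $z\ge c$, let market 2 draw $\omega_t$ for a small fixed $t$. It is then satisfied, while market 1 restarts and can draw $\omega_t$ too. Both draws are cheap.

Let $z\to0$. We have $z\ge c/n$. For if $a$ is symmetric, then $z\ge c\delta^2$. If it is not, its larger output has marginal cost above $P(1)$, and so is bounded away from $q^c$. Put $t=\delta\lceil\sqrt z/\delta\rceil$ and $j=\lceil K_1nz/t\rceil=o(n)$. Let $j$ firms of market 2 draw $q^c+t$ and the others $q^c$. For a large constant $K_1$, the latter earn less than $F(q^c)-z$. Yet market 2 has $g\le Kjt^2/n=o(z)$, so $\bar g<z$. Hence all firms in both markets are dissatisfied, except possibly those $j$. It is cheap for $j$ firms of market 1 to match them, and the proof of Lemma 6 applies.

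*Step 2.* Fix $\gamma\in(0,1/6)$. Call a market *crowded* if at least $n/2$ of its outputs are within $\delta^\gamma$ of $q^c$. *If neither market is crowded, $s^w$ is reached within $N^{o(1)}$ periods with probability at least $N^{-6\gamma-o(1)}$.*

By Lemma 8, over $N^{o(1)}$ periods the share of such outputs rises from below $1/2$ to $3/4$ with probability at most $N^{-\gamma/8+o(1)}$. The same holds for a rise from below $3/4$ to $7/8$. Such rises can therefore be excluded from cheap events.

By Lemma 7, let one market restart and draw $\omega_t$ with $t=\delta^{3\gamma}$. Apply Lemma 7 again. The other market keeps $g\ge c\delta^{2\gamma}$, so the first remains satisfied. Thus it is the other market that restarts. Let it draw $\omega_t$ as well.

*Step 3.* Start at $s^w$. Let $T$ be the return time, $\tau$ the first time some market has $h\le\delta$, and $\sigma=\min\{T,\tau\}$.

Suppose a market has $h\le\delta^\beta$, where $0<\beta\le1$. Then all but $o(n)$ of its outputs are near $q^c$. By Markov's inequality, all but $\theta n/2$ of its profits are within $2h/\theta$ of the lowest one. Hence at least $(1-\theta)n$ outputs lie in one interval of length $K\delta^\beta$ near $q^c$. Apply Lemma 8 to the $O(1/\delta)$ such intervals, with $\theta$ arbitrarily small. This gives
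$$E\,\#\{\text{moves up to }\sigma\text{ leading to }h\le\delta^\beta\}\le N^{-\beta+o(1)}E\sigma.\tag{8}$$
Likewise, the expected number of moves leading to a crowded profile is at most $N^{-\gamma/2+o(1)}E\sigma$.

Classify the crowded profiles played before $\sigma$ by $\delta^{\beta+\gamma/4}<h\le\delta^\beta$, for $\beta=0,\gamma/4,\gamma/2,\dots$, omitting the upper bound when $\beta=0$. By (6) and (8), the expected time spent in one class is at most
$$N^{-\max\{\beta,\gamma/2\}+\beta/2+\gamma/8+o(1)}E\sigma\le N^{-\gamma/8+o(1)}E\sigma.$$
So the expected number of periods before $\sigma$ without a crowded market is at least $E\sigma/2$. Step 2 and (C2) give $E\sigma\le N^{6\gamma+o(1)}$. As $\gamma$ is arbitrary, $E\sigma=N^{o(1)}$.

Now (8) gives $\Pr(\tau<T)\le N^{-1+o(1)}$. On that event, Step 1 and (C2) bound the expected further time in $X_0$ before $T$ by $N^{1+o(1)}$. The expected time in $X_0$ before $T$ is therefore $N^{o(1)}$. This expectation equals $x_0/\hat\mu(s^w)$. ∎

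**Proof of Proposition 2.** Passing from $\hat\mu$ to $\mu$ multiplies the weights of rest states by $N^{\lambda+o(1)}$, and $\rho=N^{\lambda-1+o(1)}$.

Let $\lambda>2$. By Lemma 1, the weight of $s^c$ is at least $N^{2\lambda-2-o(1)}x_0$ and at least $N^{\lambda-1-o(1)}x_1$. The set $X_0$ has weight at most $N^{\lambda+o(1)}x_0$, and $X_1$ has weight $x_1$. Thus $\mu(s^c)\to1$.

Let $\lambda<2$. By Lemma 9, $s^w$ has weight at least $N^{\lambda-o(1)}x_0$. This dominates the weight of the states in $X_0$ that are not at rest, which is at most $x_0$. By Lemma 1 it also dominates the weight of $X_1\cup X_2$, which is at most $N^{\max\{\lambda-1,\,2\lambda-2\}+o(1)}x_0$.

It remains to exclude rest states in $X_0$ that are not close to $s^w$. Fix a small $\zeta>0$. Call a profile *distant* if its profits are equal and its mean squared distance from $q^w$ is at least $\zeta$. A distant profile uses at most two outputs, so there are $N^{o(1)}$ of them. By (5), there is a fixed interval $J$ around $q^w$ that beats both outputs at all prices close to the profile's own. Lemma 8 therefore applies, with this profile as target and some $\theta=\theta(\zeta)<1$. Up to the exit time $\sigma$ from $X_0$, the expected number of moves onto distant profiles is at most $N^{o(1)}(1+N^{\theta-1}E\sigma)$.

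Consider a visit to a rest state with a distant market. If both markets are distant, the visit follows one of these moves. If only one is, the common profit is close to $F(q^w)$. The distant market then has $h\ge c$, and by (6) it keeps such a profile for only $N^{o(1)}$ periods in expectation. So the same bound holds for the number of visits. By (C1), these states have $\hat\mu$-weight at most $N^{\theta-1+o(1)}x_0$, which is negligible against $\hat\mu(s^w)$. Since $\zeta$ is arbitrary, the proposition follows. ∎
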